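# High Dimensional Classification via Empirical Risk Minimization with Dependent Samples: Precise Error and Sharp Dependence Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mai and Liao showed that, for independent samples from a two-class Gaussian mixture, the empirical risk minimizer is close in norm to an explicit Gaussian vector. We remove the hypothesis that the samples are independent and identically distributed. Given the labels, the training set need only be jointly Gaussian, with no block, Kronecker or stationary structure. The scalar fixed point equations become matrix equations, which are solvable and determine a unique law. For smooth losses and any strongly convex penalty, we bound the approximation error at every sample size. When the mean Gram matrices are bounded, the error vanishes if a spectral measure $L$ of dependence is $o(\sqrt n)$. This threshold is sharp: at $L\asymp\sqrt n$, the ridge classifier can be far from every Gaussian vector. For well-conditioned data, the result extends to non-smooth and fast-growing losses and to the unregularized classifier.

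## 1. Introduction

A linear classifier labels $x\in\mathbb R^p$ by the sign of $\beta^\top x$. Empirical risk minimization (ERM) chooses $\beta$ by minimizing a convex loss over $n$ labelled samples $(x_i,y_i)$. When $p$ and $n$ are comparable, the minimizer $\hat\beta$ stays random, and its performance has to be read from its distribution.

For independent $x_i\sim\mathcal N(y_i\mu,C)$, a smooth loss and a ridge penalty $\lambda$, Mai and Liao [1, Theorem 1] proved that
$$\big\|\hat\beta-(\lambda I_p+\theta C)^{-1}(\eta\mu+\gamma C^{1/2}g)\big\|=o_P(1),\qquad g\sim\mathcal N(0,I_p/p),\tag{1}$$
where the scalars $\theta,\eta,\gamma$ solve fixed point equations.

Many training sets are not independent. Examples are time series, overlapping windows of a signal, repeated measurements and augmented data. We ask what replaces (1) for such data, and how much dependence a statement of this kind can tolerate.

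### 1.1 Related works

Three lines of work are relevant.

- **Independent samples.** Precise asymptotics have been obtained by leave-one-out arguments [1, 2], the convex Gaussian min-max theorem (CGMT) [3, 4] and message passing [5]. They now cover non-smooth penalties, finitely many class covariances [5, 6, 7] and non-Gaussian features [8, 9, 10].
- **Linear problems with dependence.** Ridge regression has been analyzed when the covariance of the data matrix is one Kronecker product [11, 12]. Spectra of generally correlated matrices are described by the matrix Dyson equation [13] and by intrinsic freeness [14]. These tools concern resolvents, and do not describe an implicit nonlinear solution such as $\hat\beta$.
- **Nonlinear problems with dependence.** The closest work is that of Esmaili Mallory, Huang and Austern [15]. They prove Gaussian universality of ridge logistic regression under block dependence, $m$-dependence and some mixing conditions. They also give a CGMT for covariances that are sums of Kronecker products of positive semidefinite matrices, and apply it to data augmentation. That structure forces every $\operatorname{Cov}(x_i,x_j)$ to be symmetric, which excludes overlapping windows and generic vector autoregressions.

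To our knowledge, ERM with a general loss has not been characterized for an unstructured covariance of the training set.

### 1.2 Our contribution

- Theorem 1 approximates the classifier and its dual vector in norm, for every jointly Gaussian training set and every $n,p$. For bounded dependence the error is $O(n^{-1/4})$, the order that the CGMT gives for independent samples [4].
- Theorem 2 extends (1) to dependent samples, for convex losses with no smoothness or growth condition away from the origin. It includes $\lambda=0$. Corollary 1 gives the classification error.
- Theorem 3 shows that the dependence threshold $\sqrt n$ cannot be improved.

Section 2 sets up the problem. Section 3 states the characterization, and Section 4 its optimality. The proofs are in the appendices.

## 2. Problem Setup

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $Q$ for the standard Gaussian tail function.

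We condition on the labels $y_i=\pm1$ and suppose that $x_1,\dots,x_n$ are jointly Gaussian. Put
$$\mu_i=\mathbb E[y_ix_i],\qquad C_{ij}=\operatorname{Cov}(y_ix_i,\,y_jx_j)\in\mathbb R^{p\times p}.$$
Let $\Sigma$ and $\Sigma^\dagger$ be the $np\times np$ matrices with blocks $C_{ij}$ and $C_{ij}^\top$, respectively. Define
$$L=\max\{\|\Sigma\|,\|\Sigma^\dagger\|\},\qquad \delta=\frac{BL\sqrt{n+p}}{n},$$
$$B^2=\max\Big\{1,\ \frac1n\sum_i\|\mu_i\|^2,\ \Big\|\frac1n\sum_iC_{ii}\Big\|,\ \Big\|\Big(\frac1n\operatorname{tr}C_{ij}\Big)_{i,j}\Big\|\Big\}.$$
The last two entries are the norms of the two mean Gram matrices of the noise. With $p\asymp n$ and bounded means, $\delta\to0$ in each of the following cases.

- *Independent samples with bounded covariances.* Here $L=\max_i\|C_{ii}\|$.
- *Stationary noise with bounded spectral density.* Up to the signs $y_iy_j$, the matrix $\Sigma^\dagger$ is the covariance of the reversed series. So $L=\|\Sigma\|=O(1)$.
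- *Overlapping windows.* Let the noise in $x_i$ consist of $k$ consecutive values of a $(p/k)$-dimensional white noise, starting at time $i$. Then $L\le k$ and $B=O(1)$, so $k=o(\sqrt n)$ is allowed.
- *Long memory.* We always have $L\le\max_i\sum_j\|C_{ij}\|$ and $B^2=O(1+L)$. So $\|C_{ij}\|=O((1+|i-j|)^{-a})$ with $a>2/3$ suffices.

We study
$$\hat\beta=\arg\min_\beta\ \frac1n\sum_{i=1}^n\ell(y_ix_i^\top\beta)+R(\beta),\qquad R(\beta)=\frac\lambda2\|\beta\|^2+R_0(\beta).\tag{2}$$
Here $\ell:\mathbb R\to[0,\infty)$ is convex, and $R_0:\mathbb R^p\to[0,\infty]$ is closed and convex with $R_0(0)=0$. For differentiable $\ell$, the dual vector $\hat c$ has entries $\hat c_i=-\ell'(y_ix_i^\top\hat\beta)$.

The next two assumptions are not needed for Theorem 1. Both hold in the setting of [1].

**Assumption 1 (High dimensional regime).** The ratio $n/p$ stays in a compact subset of $(0,\infty)$. The quantities $\frac1n\sum_i\|\mu_i\|^2$, $L$ and $\|\Sigma^{-1}\|$ are $O(1)$.

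**Assumption 2 (Loss and penalty).** The loss is fixed and differentiable at $0$, with $\ell'(0)<0$. Also $R_0=0$.

## 3. Statistical Characterization

The parameters of the description are vectors $m,\eta\in\mathbb R^n$ and positive semidefinite matrices $\Theta,\Gamma,G\in\mathbb R^{p\times p}$ and $K,V,H\in\mathbb R^{n\times n}$. Let $\xi\sim\mathcal N(0,\Gamma)$ and $r\sim\mathcal N(m,V)$ be independent, and put $\nu=\frac1n\sum_i\eta_i\mu_i$. Define $\tilde\beta$ and $\tilde c$ by
$$\tilde\beta=\arg\min_b\Big\{R(b)+\tfrac12b^\top\Theta b-b^\top(\nu+\xi)\Big\},\qquad -\tilde c_i\in\partial\ell\big((r+K\tilde c)_i\big).\tag{3}$$
We require $\lambda I+\Theta\succ0$, and also $K\succ0$ unless $\ell'$ is Lipschitz. Then $\tilde\beta$ and $\tilde c$ are well-defined Lipschitz functions of $\xi$ and $r$. The fixed point equations are
$$\begin{aligned}
m_i&=\mu_i^\top\mathbb E\tilde\beta, & \eta_i&=\mathbb E\tilde c_i,\\
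V_{ij}&=\mathbb E[\tilde\beta^\top C_{ij}\tilde\beta], & \Gamma&=\frac1{n^2}\sum_{i,j}\mathbb E[\tilde c_i\tilde c_j]\,C_{ij},\\
K_{ij}&=\frac1n\operatorname{tr}(C_{ij}G), & \Theta&=\frac1n\sum_{i,j}H_{ij}C_{ij},\\
G\Gamma&=\operatorname{Cov}(\tilde\beta,\xi), & HV&=-\operatorname{Cov}(\tilde c,r).
\end{aligned}\tag{4}$$
For the ridge penalty, $\tilde\beta$ is the Gaussian vector
$$\tilde\beta=(\lambda I_p+\Theta)^{-1}(\nu+\xi).\tag{5}$$

### 3.1 Characterization at finite sample size

**Theorem 1 (Arbitrary Gaussian dependence).** *Let $\lambda>0$, let $\ell'$ be Lipschitz, and put $\alpha=\min\{1,\lambda,1/\operatorname{Lip}(\ell')\}$. For all $n,p,\mu_i,C_{ij}$, the equations (4) have a solution, and all solutions give the same law of $(\tilde\beta,\tilde c)$. This pair can be coupled with the training set so that*
$$\mathbb E\|\hat\beta-\tilde\beta\|+\frac1{\sqrt n}\,\mathbb E\|\hat c-\tilde c\|\le c_\ell\,\alpha^{-2}\sqrt\delta,$$
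*where $c_\ell$ depends only on an upper bound for $\ell(0)$.*

The proof is in Appendix A. The covariance may be singular, and the penalty may be non-smooth and non-separable. When $p\asymp n$ and $B=O(1)$, the error is of order at most $(L/\sqrt n)^{1/2}$.

### 3.2 General losses and the unregularized classifier

**Theorem 2 (Gaussian characterization of $\hat\beta$).** *Let Assumptions 1 and 2 hold, and consider either of two cases:*

1. *$\lambda>0$ is fixed.*
2. *$\lambda=0$, the loss is strictly convex, $\liminf n/p>1$, and $\hat\beta$ exists with probability tending to one, with $\|\hat\beta\|=O_P(1)$.*

*Then for large $n$ the equations (4) have a solution, and all solutions give the same law of the vector (5). Under a suitable coupling,*
$$\|\hat\beta-\tilde\beta\|=o_P(1).$$
*In case 1 the error is $O_P(n^{-1/20})$.*

Case 1 includes the hinge and exponential losses. The proof, in Appendix B, also shows that $G=(\lambda I+\Theta)^{-1}$, that $\mathbb E\|\tilde\beta\|^2\asymp1$, and that $\|\operatorname{Cov}\tilde\beta\|=O(1/n)$. Bounded linear and quadratic forms of $\tilde\beta$ therefore concentrate, which gives the error rate.

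**Corollary 1 (Classification error).** *In the setting of Theorem 2, take an independent test point with $yx\sim\mathcal N(\mu,C)$, where $\|\mu\|,\|C\|,\|C^{-1}\|=O(1)$. Then*
$$\mathbb P(yx^\top\hat\beta<0\mid\hat\beta)=Q\left(\frac{\mu^\top G\nu}{\sqrt{\nu^\top GCG\nu+\operatorname{tr}(CG\Gamma G)}}\right)+o_P(1).$$

To recover (1), take $\mu_i=\mu$, $C_{ii}=C$, and $C_{ij}=0$ for $i\ne j$. Then $K=\kappa I$ and $V=\sigma^2I$, and the $r_i$ are i.i.d. Hence $\tilde c_i=h(r_i)$ with $h(x)=(\operatorname{prox}_{\kappa\ell}(x)-x)/\kappa$. It follows that $\Theta=\theta C$ and $\Gamma=\gamma^2C/p$, where
$$\theta=-\frac{\operatorname{Cov}(h(r_1),r_1)}{\sigma^2},\qquad\gamma^2=\frac pn\mathbb E h(r_1)^2,\qquad\kappa=\frac1n\operatorname{tr}C(\lambda I+\theta C)^{-1}.$$
These are the equations of [1].

Dependence also changes a qualitative conclusion of [1], namely that the unregularized classifier is aligned on average with the oracle direction $C^{-1}\mu$. Suppose every $y_ix_i$ has law $\mathcal N(\mu,C)$, but the samples come in independent pairs with cross-covariance $0\preceq C'\preceq C/2$. For the square loss, $H=(I+K)^{-1}$. The matrix $K$ has $2\times2$ blocks with diagonal entry $\kappa=\frac1n\operatorname{tr}CG$ and off-diagonal entry $\kappa'=\frac1n\operatorname{tr}C'G$. At $\lambda=0$ this gives
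$$\mathbb E\tilde\beta\ \propto\ \Big(C-\frac{\kappa'}{1+\kappa}C'\Big)^{-1}\mu .$$
So dependence alone can create a directional bias.

## 4. Optimality Results

Take $p\asymp n$, $B=O(1)$, the square loss and a fixed ridge penalty. By Theorem 1, $\hat\beta$ is asymptotically Gaussian in norm whenever $L=o(\sqrt n)$. This fails at the boundary, even if each sample separately follows the model of [1].

**Theorem 3 (Sharpness of the threshold).** *There is a sequence of jointly Gaussian training sets with*
$$p/n\to1,\qquad y_ix_i\sim\mathcal N(0,I_p),\qquad B\le\sqrt2,\qquad L/\sqrt n\to1,$$
*and the following property. For $\ell(x)=(1-x)^2/2$ and $R(\beta)=\|\beta\|^2/2$, no sequence of Gaussian vectors $\beta'$ satisfies $\|\hat\beta-\beta'\|=o_P(1)$ under any coupling.*

The proof is in Appendix C. In the example, $\hat\beta$ splits into about $\sqrt n$ blocks whose norms remain random.

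## 5. Conclusion

The Gaussian description of high dimensional ERM does not require independent samples. It holds, with matrix parameters, up to a sharp level of dependence.

Several questions are left open. We treat jointly Gaussian data only. We do not extend the data-driven estimators of $\theta,\eta,\gamma$ in [1] to the matrix parameters. We do not claim that the convergence rates are optimal, or that the bound on $\Sigma^\dagger$ is separately necessary. The best loss under dependence also remains to be found.

---

## Appendices

**Notations.** Let $N=n+p$. For random vectors, write $\langle a,b\rangle=\mathbb E\,a^\top b$ and $|a|_2=\langle a,a\rangle^{1/2}$.

Let $X\in\mathbb R^{n\times p}$ have rows $y_ix_i^\top/\sqrt n$. Write $X=M+W$, where $M=\mathbb EX$ and $W=\sum_kg_kA_k$, with deterministic $A_k$ and independent standard Gaussians $g_k$. Define
$$\mathcal S(P)=\sum_kA_kPA_k^\top,\qquad\mathcal S^*(P)=\sum_kA_k^\top PA_k.$$
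The Gram matrix $(\operatorname{tr}A_k^\top A_l)_{k,l}$ has the same nonzero eigenvalues as $\Sigma/n$. From the definitions of $L$ and $B$,
$$\|(\operatorname{tr}A_k^\top A_l)_{k,l}\|\le\frac Ln,\qquad \|M\|_F^2,\ \|\mathcal S(I)\|,\ \|\mathcal S^*(I)\|\le B^2.\tag{6}$$
Since $u^\top\mathcal S(\beta\beta^\top)u=\operatorname{Var}(u^\top W\beta)$ for deterministic $u,\beta$, every $P\succeq0$ satisfies
$$\frac{\lambda_{\min}(\Sigma)}n(\operatorname{tr}P)\,I\preceq\mathcal S(P)\preceq\frac Ln(\operatorname{tr}P)\,I,\quad\text{and likewise for }\mathcal S^*.\tag{7}$$

Put $F(t)=\frac1n\sum_i\ell(\sqrt n\,t_i)$, with convex conjugate $F^*$. We use the rescaled variables $u=-c/\sqrt n$ and $z=(r-m)/\sqrt n$, and write $\zeta=(\beta,u)$. The empirical pair is the saddle point of $R(\beta)-F^*(u)+u^\top X\beta$. The equations (4) say that $m=\sqrt nM\,\mathbb E\beta$, $\nu=-M^\top\mathbb Eu$, $K=\mathcal S(G)$, $\Theta=\mathcal S^*(H)$, and
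$$\operatorname{Cov}z=\mathcal S(\mathbb E\beta\beta^\top),\quad\operatorname{Cov}\xi=\mathcal S^*(\mathbb Euu^\top),\quad\mathbb E\beta\xi^\top=G\operatorname{Cov}\xi,\quad\mathbb Euz^\top=H\operatorname{Cov}z.\tag{8}$$

## A. Proof of Theorem 1

**Main idea and key steps.** The system (3)–(4) is the optimality condition of ERM, with $W\beta$ and $W^\top u$ each replaced by a Gaussian vector plus a linear reaction term. We interpolate between the true products and these replacements, solving the fixed point equations at every intermediate time. Any two solutions can be coupled so that the replacements act as adjoint linear maps. This gives uniqueness and a formula for the derivative of the saddle value. The Poincaré inequality shows that the derivative is small. Perturbing by a test function then transfers the comparison from values to laws.

The interpolation draws on [14, 16]. A different interpolation between ERM and its surrogate, for independent samples, appears in [10]. The coupling of two solutions is modelled on the joint laws of two estimators in [1, 17].

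**Detailed arguments.** In this appendix, $\lesssim$ hides constants depending only on an upper bound for $\ell(0)$. Both $R$ and $F^*$ are $\alpha$-strongly convex.

### Step 1: the interpolating problem

Let $\varphi:\mathbb R^N\to\mathbb R$ satisfy $\|\nabla\varphi\|\le\sqrt\alpha$ and $\operatorname{Lip}(\nabla\varphi)\le\alpha/2$. Let $\varepsilon\ge0$, and let $e=(e_1,e_2)$ be an independent standard Gaussian vector in $\mathbb R^N$. Set
$$\psi(\beta,u)=R(\beta)-F^*(u)+\varphi(\beta,u)-\varepsilon e_1^\top\beta+\varepsilon e_2^\top u.$$
The operator $T=(\partial R+\nabla_\beta\varphi,\ \partial F^*-\nabla_u\varphi)$ is maximal monotone and $\alpha/2$-strongly monotone. We have $R\ge R(0)=0$, $F^*(0)\le0$ and $F^*\ge-\ell(0)$. Strong convexity therefore gives
$$\zeta^\top v\ge\frac\alpha2\|\zeta\|^2-\ell(0)-\sqrt\alpha\|\zeta\|\ge\frac\alpha4\|\zeta\|^2-\ell(0)-1\qquad(v\in T\zeta).\tag{9}$$

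Take $G,H\succeq0$ and centered Gaussian vectors $\xi,z$, with $W,e,\xi,z$ independent. For $s\in[0,1]$, use the abbreviations
$$\mathbb W\beta=z-\mathcal S(G)u,\qquad\mathbb W^*u=\mathcal S^*(H)\beta-\xi,$$
$$\mathbb X_s\beta=sM\beta+(1-s)M\,\mathbb E\beta+\sqrt s\,W\beta+\sqrt{1-s}\,\mathbb W\beta,$$
$$\mathbb X_s^*u=sM^\top u+(1-s)M^\top\mathbb Eu+\sqrt s\,W^\top u+\sqrt{1-s}\,\mathbb W^*u.$$
A *state* for $(s,\varepsilon,\varphi)$ is such a choice together with a square-integrable $\zeta$ that satisfies (8) and
$$\varepsilon e\in T\zeta+(\mathbb X_s^*u,\,-\mathbb X_s\beta).\tag{10}$$
Its *value* is $\Phi=\mathbb E\psi(\zeta)+\langle u,\mathbb X_s\beta\rangle$. When $\varepsilon=0$ and $\varphi=0$, a state at $s=1$ is the empirical solution, and a state at $s=0$ is a solution of (3)–(4).

Equation (10) reads $\zeta=\mathcal T^{-1}(f)$, where, with $Y=sM+\sqrt sW$,
$$\mathcal T\zeta=T\zeta+(Y^\top u,-Y\beta)+\sqrt{1-s}\,\big(\mathcal S^*(H)\beta,\ \mathcal S(G)u\big),$$
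$$f=\varepsilon e+\sqrt{1-s}\,(\xi,z)+(1-s)(-M^\top\mathbb Eu,\ M\,\mathbb E\beta).$$
The map $\mathcal T^{-1}$ is defined everywhere, monotone and $2/\alpha$-Lipschitz. By (9), it grows at most linearly in $f$, uniformly in $W$. So $\zeta$ has all moments.

If $\varepsilon>0$, then $f$ has a density given $W$. By Rademacher's theorem, the Jacobian $J=\nabla\mathcal T^{-1}(f)$ exists almost surely. Since $(-\beta,u)$ is the gradient in $f$ of a saddle value, the blocks of $J$ satisfy
$$J_{11}\succeq0,\qquad J_{22}\succeq0,\qquad J_{21}=-J_{12}^\top,\qquad\|J\|\le2/\alpha.$$
A change in $W$ can be moved into $f$. Hence $\zeta$ is locally Lipschitz in $W$, and
$$\partial_{g_k}\zeta=\sqrt s\,J\,(-A_k^\top u,\ A_k\beta).\tag{11}$$

**Lemma 1 (Existence).** *For $\varepsilon^2\le\alpha/(2N)$, there is a state with $|\zeta|_2^2\lesssim1/\alpha$ and $\|G\|,\|H\|\le2/\alpha$. For $\varepsilon>0$ it can be chosen with*
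$$G=\sqrt{1-s}\,\mathbb EJ_{11},\qquad H=\sqrt{1-s}\,\mathbb EJ_{22}.\tag{12}$$

*Proof.* Let $\varepsilon>0$. Consider the convex cone of tuples $\omega=(\bar\zeta,P_1,P_2,G,H)$, where $\bar\zeta\in\mathbb R^N$ and the four matrices are positive semidefinite. Given $\omega$, define $\zeta=\mathcal T^{-1}(f)$, using $\bar\zeta$ in place of $\mathbb E\zeta$ and taking $\operatorname{Cov}z=\mathcal S(P_1)$, $\operatorname{Cov}\xi=\mathcal S^*(P_2)$. Set
$$\mathcal F(\omega)=\big(\mathbb E\zeta,\ \mathbb E\beta\beta^\top,\ \mathbb Euu^\top,\ \sqrt{1-s}\,\mathbb EJ_{11},\ \sqrt{1-s}\,\mathbb EJ_{22}\big).$$
This maps the cone to itself. It is continuous, because $\mathbb EJ=\mathbb E[\zeta e^\top]/\varepsilon$.

Suppose $\omega=\rho\mathcal F(\omega)$ with $\rho\in[0,1]$. Gaussian integration by parts gives
$$\langle u,z\rangle=\sqrt{1-s}\operatorname{tr}\big(\mathbb EJ_{22}\,\mathcal S(P_1)\big)=\langle\beta,\mathcal S^*(H)\beta\rangle,$$
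and in the same way $\langle\beta,\xi\rangle=\langle u,\mathcal S(G)u\rangle$. Take the expected inner product of $f\in\mathcal T\zeta$ with $\zeta$. These terms cancel, as do the terms containing $M$ or $W$. By (9),
$$\frac\alpha4|\zeta|_2^2\le\ell(0)+1+\varepsilon^2\,\mathbb E\operatorname{tr}J\le\ell(0)+2.$$
So all such $\omega$ lie in a bounded set. Apply Brouwer's theorem to $\mathcal F$ followed by radial retraction onto a strictly larger ball. The resulting point is a fixed point of $\mathcal F$, and it satisfies (8) by integration by parts.

For $\varepsilon=0$, take a convergent subsequence of these fixed points as $\varepsilon\downarrow0$. Then $\zeta$ converges in $L^2$, and (8) and (10) pass to the limit. ∎

### Step 2: coupling two states

**Lemma 2 (Pairing).** *Two states, possibly with different parameters, can be realized with the same $(W,e)$ so that $(z,z')$ and $(\xi,\xi')$ are Gaussian, independent of each other and of $(W,e)$, and*
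$$\mathbb Ezz'^\top=\mathcal S(\mathbb E\beta\beta'^\top),\qquad\mathbb E\xi\xi'^\top=\mathcal S^*(\mathbb Euu'^\top).\tag{13}$$
*Under this coupling, for every $s\in[0,1]$,*
$$\langle u,\mathbb X_s\beta'\rangle=\langle\mathbb X_s^*u,\beta'\rangle.\tag{14}$$
*The same identity holds with the states exchanged, and for each state with itself.*

*Proof.* Consider the compact convex set of pairs $(P_1,P_2)$ for which
$$\begin{pmatrix}\mathbb E\beta\beta^\top&P_1\\P_1^\top&\mathbb E\beta'\beta'^\top\end{pmatrix}\succeq0,\qquad\begin{pmatrix}\mathbb Euu^\top&P_2\\P_2^\top&\mathbb Eu'u'^\top\end{pmatrix}\succeq0.$$
Applying $\mathcal S$ or $\mathcal S^*$ to each block preserves positivity. So $\mathcal S(P_1)$ and $\mathcal S^*(P_2)$ are admissible cross-covariances for $(z,z')$ and $(\xi,\xi')$. The resulting coupling produces a pair $(\mathbb E\beta\beta'^\top,\mathbb Euu'^\top)$ in the same set, depending continuously on $(P_1,P_2)$. Brouwer's theorem gives (13).

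Write $z'$ as a linear function of $z$ plus an independent remainder. By (8) and (13),
$$\langle u,z'\rangle=\operatorname{tr}(H\,\mathbb Ezz'^\top)=\langle\mathcal S^*(H)\beta,\beta'\rangle.$$
Likewise $\langle\xi,\beta'\rangle=\langle u,\mathcal S(G')u'\rangle$. Subtracting gives $\langle u,\mathbb W\beta'\rangle=\langle\mathbb W^*u,\beta'\rangle$. The other terms of (14) agree directly. ∎

By (10), $\beta$ minimizes $b\mapsto\psi(b,u)+b^\top\mathbb X_s^*u$, and $u'$ maximizes $v\mapsto\psi'(\beta',v)+v^\top\mathbb X_{s'}\beta'$. Evaluate these functions at $b=\beta'$ and $v=u$. Strong convexity and (14) give
$$\Phi'-\Phi\ \ge\ \mathbb E(\psi'-\psi)(\beta',u)+\langle u,(\mathbb X_{s'}-\mathbb X_s)\beta'\rangle+\frac\alpha4|\zeta-\zeta'|_2^2.\tag{15}$$
If the parameters agree, adding (15) to its counterpart with the states exchanged gives $\zeta=\zeta'$. This proves uniqueness in law.

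### Step 3: the derivative of the value

If $L=0$, the data are deterministic and (3)–(4) are the optimality conditions of (2). If $\delta>a_0\alpha^3$ for a fixed small $a_0\in(0,1)$, the theorem follows from $|\zeta|_2\lesssim\alpha^{-1/2}$. So assume $0<\delta\le a_0\alpha^3$. In particular $L/n\le a_0\alpha^3$.

Fix $\varphi$ and $0<\varepsilon^2\le\min\{L/n,\alpha/(2N)\}$, and use the states of Lemma 1. For fixed $n$, the vectors $W\beta$, $W^\top u$, $\mathbb W\beta$ and $\mathbb W^*u$ are bounded in $L^2$ uniformly in $s$. By (14) and (15),
$$\langle(\mathbb X_{s'}^*-\mathbb X_s^*)u,\beta'\rangle\le\Phi(s')-\Phi(s)\le\langle u',(\mathbb X_{s'}-\mathbb X_s)\beta\rangle,$$
and $|\zeta-\zeta'|_2\to0$ as $s'\to s$. Thus $\Phi$ is continuous on $[0,1]$ and differentiable on $(0,1)$, with
$$\frac{d\Phi}{ds}=\operatorname{tr}\big(M\operatorname{Cov}(\beta,u)\big)+\frac{\langle u,W\beta\rangle}{2\sqrt s}-\frac{\langle u,\mathbb W\beta\rangle}{2\sqrt{1-s}}.$$
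Integrate the second term by parts using (11), and evaluate the third by (8) and (12). This gives
$$\begin{aligned}\frac{d\Phi}{ds}={}&\operatorname{tr}\big(M\operatorname{Cov}(\beta,u)\big)+\mathbb E\operatorname{tr}\Big(J_{12}\sum_kA_k\beta u^\top A_k\Big)\\&+\tfrac12\mathbb E\operatorname{tr}\big(J_{22}\,\mathcal S(\beta\beta^\top-\mathbb E\beta\beta^\top)\big)-\tfrac12\mathbb E\operatorname{tr}\big(J_{11}\,\mathcal S^*(uu^\top-\mathbb Euu^\top)\big).\end{aligned}\tag{16}$$

Let $\nabla\zeta$ be the Jacobian with respect to all the standard Gaussians that generate $(W,e,\xi,z)$. From (6), (7) and (11),
$$\|\nabla\zeta\|^2\le\frac4{\alpha^2}\Big(\frac Ln\|\zeta\|^2+\frac Ln|\zeta|_2^2+\varepsilon^2\Big)\lesssim\frac L{\alpha^2n}\Big(\|\zeta\|^2+\frac1\alpha\Big).\tag{17}$$
The Gaussian Poincaré inequality gives $\operatorname{Var}\|\zeta\|^2\lesssim a_0(\mathbb E\|\zeta\|^4+\alpha^{-2})$. For small $a_0$, it follows that $\mathbb E\|\zeta\|^4\lesssim\alpha^{-2}$.

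We now bound the terms of (16), using $\|J\|_F\le2\sqrt N/\alpha$.

*First term.* By Poincaré and (17), $\|\operatorname{Cov}\zeta\|\lesssim\alpha^{-3}L/n$. The term is at most $\|M\|_F\sqrt N\,\|\operatorname{Cov}\zeta\|\lesssim\alpha^{-3}\delta$ in absolute value.

*Second term.* Row $i$ of $\sum_kA_k\beta u^\top A_k$ is the transpose of $\frac1n\sum_ju_jC_{ij}^\top\beta$. So the Frobenius norm of this matrix is
$$\frac1n\|\Sigma^\dagger(u\otimes\beta)\|\le\frac Ln\|u\|\|\beta\|.$$
The term is $\lesssim\alpha^{-2}\delta$.

*Last two terms.* Let $\mathsf b_1,\dots,\mathsf b_p$ be an orthonormal basis of $\mathbb R^p$. By (6), the linear map $v\mapsto\mathcal S(v\beta^\top)$ has squared Hilbert–Schmidt norm
$$\sum_a\|\mathcal S(\mathsf b_a\beta^\top)\|_F^2=\sum_{k,l}\operatorname{tr}(A_k^\top A_l)\,(A_k\beta)^\top A_l\beta\le\frac Ln\sum_k\|A_k\beta\|^2\le\frac{LB^2}n\|\beta\|^2.$$
Apply Poincaré to each entry of $\mathcal S(\beta\beta^\top)$ and sum:
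$$\mathbb E\|\mathcal S(\beta\beta^\top-\mathbb E\beta\beta^\top)\|_F^2\le\frac{4LB^2}n\,\mathbb E\big[\|\nabla\zeta\|^2\|\beta\|^2\big]\lesssim\frac{L^2B^2}{\alpha^4n^2}.$$
The same argument applies to $\mathcal S^*(uu^\top)$. Both terms are $\lesssim\alpha^{-3}\delta$.

Writing $\Phi^\varphi$ to show the dependence on $\varphi$, we have proved
$$|\Phi^\varphi(1)-\Phi^\varphi(0)|\lesssim\alpha^{-3}\delta.\tag{18}$$

### Step 4: from values to laws

Let $\chi:\mathbb R^N\to\mathbb R$ be bounded and $1$-Lipschitz, and put $\rho=\alpha^{-2}\sqrt\delta\le\alpha^{-1/2}$. The Lasry–Lions regularization [18] is
$$\chi_\rho(x)=\sup_y\inf_v\Big\{\chi(v)+\frac{\|v-y\|^2}{4\rho}-\frac{\|y-x\|^2}{2\rho}\Big\}.$$
It is $1$-Lipschitz, satisfies $|\chi_\rho-\chi|\le\rho$, and has a $1/\rho$-Lipschitz gradient. So $\varphi=\frac{\alpha\rho}2\chi_\rho$ is allowed in Step 1.

Let $\zeta_s$ be the state with $\varphi=0$. Apply (15) in both directions to this state and the perturbed one, at the same $s$. Since $\varphi$ is $\alpha\rho/2$-Lipschitz,
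$$|\Phi^\varphi(s)-\Phi^0(s)-\mathbb E\varphi(\zeta_s)|\le\sup_{x\ge0}\Big(\frac{\alpha\rho}2x-\frac\alpha4x^2\Big)=\frac{\alpha\rho^2}4.$$
Combine this at $s=0$ and $s=1$ with (18):
$$|\mathbb E\chi(\zeta_1)-\mathbb E\chi(\zeta_0)|\lesssim\rho+\frac{\delta}{\alpha^4\rho}=2\alpha^{-2}\sqrt\delta.$$
Let $\varepsilon\downarrow0$ as in Lemma 1. The bound is uniform in $\chi$, so Kantorovich–Rubinstein duality gives the required coupling. ∎

## B. Proof of Theorem 2

**Main idea and key steps.** We apply Theorem 1 to a smoothed loss with a positive penalty. We then remove the smoothing and the penalty, uniformly in $n$, in both the empirical problem and (4). Removing the smoothing needs a bound on the dual vector. Removing the penalty needs the training margins to determine $\beta$ stably.

**Detailed arguments.** Constants may now depend on $\ell$, on Assumption 1, on an upper bound for $\lambda$, and on the number $b_0$ below. We have $B=O(1)$ and $\delta=O(n^{-1/2})$, and the two sides of (7) are comparable.

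For a random $x\in\mathbb R^n$, put $|x|_1=\mathbb E\|x\|_1/\sqrt n$. Then $|x|_1$ and $|x|_2$ are the $L^1$ and $L^2$ norms of $\sqrt n\,x_i$ for a uniformly random index $i$. If $w$ is a centered Gaussian vector whose coordinates have variance at most $v^2/n$, Hölder's inequality with exponents $4/3$ and $4$ gives
$$|\langle x,w\rangle|\le2v\sqrt{|x|_1|x|_2}.\tag{19}$$

Let $\ell_\tau(x)=\min_a\{\ell(a)+(a-x)^2/(2\tau)\}$ for $\tau>0$, and $\ell_0=\ell$. Then $0\le\ell_\tau\le\ell$, and $\ell_\tau'$ is $1/\tau$-Lipschitz. A solution of (4) for $(\ell_\tau,\lambda)$ satisfies
$$(\lambda I+\Theta)\beta=\xi-M^\top\mathbb Eu,\qquad t:=M\,\mathbb E\beta+z-Ku,\qquad u\in\partial F(t-\tau u).\tag{20}$$
That is, $t=\mathbb X_0\beta$ and $\mathbb X_0^*u=-\lambda\beta$.

The proof of Lemma 2 uses only (8) and the Lipschitz dependence on the Gaussian inputs. It therefore applies to any two such solutions. Writing $\Delta$ for unprimed minus primed quantities, we get
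$$\langle u,t\rangle=-\lambda|\beta|_2^2,\qquad\langle\Delta u,\Delta t\rangle=-\langle\lambda\beta-\lambda'\beta',\Delta\beta\rangle.\tag{21}$$

If $y\in\partial\ell_\tau(x)$, then $xy\ge-\ell(0)$, and $|y|\lesssim1$ when $|x|\le1$. Hence $|y|\le xy+O(1)$. With (21), this gives
$$\lambda|\beta|_2^2\le\ell(0),\qquad|u|_1\lesssim1.\tag{22}$$
If $\lambda'=\lambda$ and $\tau'=0$, monotonicity of $\partial F$ and (21) give
$$\lambda|\Delta\beta|_2^2\le-\tau\langle\Delta u,u\rangle\le\frac\tau4|u'|_2^2.\tag{23}$$
Relations (21)–(23) also hold, without expectations, for empirical solutions, where $t=X\beta$ and $X^\top u=-\lambda\beta$.

### Step 1: bounds on solutions of (4)

Consider solutions with $|\beta|_2\le b_0$. For fixed $\lambda>0$, this is automatic by (22). From (7), (8), (19) and (22),
$$\|\Theta\|\,|\beta|_2^2\lesssim\frac{\operatorname{tr}H}n|\beta|_2^2\lesssim\langle u,z\rangle\lesssim|\beta|_2\,|u|_2^{1/2}.\tag{24}$$
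Centering the first equation of (20) gives
$$|u|_2\lesssim|\xi|_2\le(\lambda+\|\Theta\|)\,|\beta|_2.\tag{25}$$
Hence $|u|_2\lesssim1+|u|_2^{1/2}$, and so $|u|_2\lesssim1$. Similarly,
$$\|K\|\,|u|_2^2\lesssim\frac{\operatorname{tr}G}n|u|_2^2\lesssim\langle\beta,\xi\rangle\lesssim|\beta|_2|u|_2,\tag{26}$$
which gives $|t|_2\lesssim|\beta|_2$.

Next, $|\beta|_2\gtrsim1$ for all small $\tau$. Otherwise there is a sequence of solutions with $\tau\to0$ and $|\beta|_2\to0$. Then $|t-\tau u|_2\to0$. As $\ell$ is differentiable at $0$ and $|u|_2$ is bounded, $|u-u_0|_1\to0$ for $u_0=\ell'(0)\mathbf 1/\sqrt n$. By (19), $\langle u,z\rangle=\langle u-u_0,z\rangle=o(|\beta|_2)$. Now (24) and (25) give $|u|_2\to0$, which contradicts $\ell'(0)\ne0$.

Also $u\not\equiv0$. Otherwise $t$ would be a nondegenerate Gaussian vector and each $\sqrt n\,t_i$ would minimize $\ell$, whereas any minimizer of $\ell$ is positive. So $\Gamma\succ0$, and (8), (24) and (7) yield
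$$\operatorname{tr}H\lesssim n,\qquad G=(\lambda I+\Theta)^{-1}\gtrsim I,\qquad K\gtrsim I.\tag{27}$$

Fix $n$ and $\lambda>0$, and let $\tau\downarrow0$ along the solutions given by Theorem 1. Their parameters are bounded, so a subsequence converges. Since $K\gtrsim I$, the vector $u=(\partial F^*+\tau I+K)^{-1}(M\,\mathbb E\beta+z)$ converges in $L^2$. The limit solves (4) for $\ell$. Uniqueness of the law of $\tilde\beta$ follows from (23) with $\tau=0$.

### Step 2: bounds on the data matrix

With probability tending to one, the following hold for all $u$ and $\beta$:
$$\|X\|\le a_1,\qquad\|u\|\lesssim\|X^\top u\|+\frac{\|u\|_1}{\sqrt n},\qquad\|\beta\|\lesssim\frac{\|X\beta\|_1}{\sqrt n}.\tag{28}$$
Here $a_1$ is a constant, and the third bound requires $\liminf n/p>1$. The first bound is the usual net estimate, since $u^\top W\beta$ has variance at most $L/n$ for unit vectors.

For the second, fix a unit vector $u$. The Gaussian vector $X^\top u$ has covariance $\gtrsim I/n$. So $\mathbb P(\|X^\top u\|\le2\rho)\le(O(\rho))^p\le e^{-n}$ for a small constant $\rho$. A unit vector with $\|u\|_1\le a\sqrt n$ is within $\sqrt a$ of a vector with at most $an$ nonzero entries: keep the entries larger than $n^{-1/2}$ in absolute value. For small $a$, these unit vectors therefore have a $(\rho/a_1)$-net of size at most $e^{n/2}$. A union bound gives $\|X^\top u\|\ge\rho$ for all of them, which proves the second bound.

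For the third, fix a unit vector $\beta$. The density bound for $X\beta$ and the volume of the $\ell_1$ ball give $\mathbb P(\|X\beta\|_1\le2\rho\sqrt n)\le(O(\rho))^n$. A $(\rho/a_1)$-net of the sphere has $(O(1/\rho))^p$ points. The union bound tends to zero for small $\rho$.

### Step 3: the case $\lambda>0$

By (22) and (28), an empirical dual vector for $\ell$ has norm $O(1)$ with probability tending to one. By Step 1, the same holds in $L^2$ for the solution of (4). So (23) shows that replacing $\ell$ by $\ell_\tau$ moves both $\hat\beta$ and $\tilde\beta$ by $O(\sqrt\tau)$.

Apply Theorem 1 to $\ell_\tau$ and glue the couplings. This gives
$$\|\hat\beta-\tilde\beta\|=O_P\big(\sqrt\tau+\tau^{-2}n^{-1/4}\big).$$
Taking $\tau=n^{-1/10}$ proves case 1.

### Step 4: the margins determine $\tilde\beta$

Assume from now on that $\liminf n/p>1$ and $\tau=0$. We claim that, for two paired solutions and any deterministic $a\in\mathbb R^n$,
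$$|\Delta\beta|_2\lesssim\sqrt{|\Delta t-a|_1\,|\Delta t-a|_2}.\tag{29}$$
The claim also holds with all primed quantities set to zero.

We use operator scaling, as in [19]. On the set $\{D\succeq0:\operatorname{tr}D=n\}$, consider the map sending $D$ to $\mathcal S(\mathcal S^*(D)^{-1})^{-1}$, normalized to have trace $n$. It is continuous by (7), so it has a fixed point $D$, and $D\asymp I$. With $\bar D=\mathcal S^*(D)$,
$$\mathcal S(\bar D^{-1})=\frac pnD^{-1},$$
where the constant is identified from $\operatorname{tr}(D\,\mathcal S(\bar D^{-1}))=p$. Writing $\|x\|_D^2=x^\top Dx$, we deduce that all vectors $v_k\in\mathbb R^p$ satisfy
$$\Big\|\sum_kA_kv_k\Big\|_D^2\le\frac pn\sum_k\|v_k\|_{\bar D}^2.$$

Take $v_k=GA_k^\top u-G'A_k^\top u'$. Then $\sum_kA_kv_k=Ku-K'u'$. By (8), (13) and (20),
$$\sum_k\mathbb Ev_kv_k^\top=\operatorname{Cov}(G\xi-G'\xi')=\operatorname{Cov}\Delta\beta,\qquad\operatorname{Cov}\Delta z=\mathcal S(\mathbb E\,\Delta\beta\Delta\beta^\top).$$
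Therefore
$$\mathbb E\|Ku-K'u'\|_D^2\le\frac pn\,\mathbb E\|\Delta\beta\|_{\bar D}^2=\frac pn\,\mathbb E\|\Delta z\|_D^2.$$
As $\Delta z$ is centered, (20) and Cauchy–Schwarz give
$$\langle D\Delta z,\Delta t-a\rangle\ge\big(1-\sqrt{p/n}\big)\,\mathbb E\|\Delta z\|_D^2\gtrsim|\Delta\beta|_2^2.$$
The coordinates of $D\Delta z$ have variance $\lesssim|\Delta\beta|_2^2/n$. So (19) proves (29).

### Step 5: the case $\lambda=0$

Let $\ell$ be strictly convex. We first record two facts about solutions with $|\beta|_2\le b_0$.

*The matrix $G$ is bounded.* Suppose $|u|_2\to0$ along a sequence. Since $|t|_2\lesssim1$, the loss must have a minimizer $x_0$, and strict convexity gives $|t-x_0\mathbf 1/\sqrt n|_1\to0$. Then (29) gives $|\beta|_2\to0$, contrary to Step 1. So $|u|_2\gtrsim1$, and (26) gives $\operatorname{tr}G\lesssim n$. By (7), $\lambda I+\Theta$ has bounded condition number. Hence $G\lesssim I$.

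*Small penalties give close solutions.* For $0\le\lambda'\le\lambda$, (21) gives $\langle\Delta u,\Delta t\rangle\lesssim\lambda$. For subgradients $y,y'$ of $\ell$ at $x,x'$, the product $(x-x')(y-y')$ is nonnegative. It is bounded away from zero on each compact set where $x\ne x'$. Since $|t|_2,|t'|_2\lesssim1$, it follows that $|\Delta t|_1\to0$ as $\lambda\to0$, uniformly in $n$. By (29),
$$|\Delta\beta|_2\le\varpi(\lambda),\tag{30}$$
where $\varpi$ does not depend on $n$ and $\varpi(\lambda)\to0$ as $\lambda\to0$. With (28) in place of (29), the same argument gives (30) for empirical solutions of norm at most $b_0$.

Now fix $\epsilon\in(0,1/2)$. Choose $b_1$ so that $\mathbb P(\|\hat\beta(0)\|\le b_1)\ge1-\epsilon$ for large $n$, and put $b_0=b_1+3$. Choose $\lambda>0$ with $\varpi(\lambda)\le\epsilon$. We have $\|\hat\beta(\lambda)\|\le\|\hat\beta(0)\|$. So case 1 and the concentration of $\|\tilde\beta(\lambda)\|$ give $|\tilde\beta(\lambda)|_2\le b_1+1$ for large $n$.

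By (21) and (22), the function $\lambda'\mapsto|\tilde\beta(\lambda')|_2$ is continuous on $(0,\lambda]$. By (30), it takes no value in $(b_1+2,b_0]$. It therefore stays below $b_0$. All parameters then remain bounded as $\lambda'\downarrow0$, with $G\lesssim I$ and $K\gtrsim I$. A subsequential limit solves (4) at $\lambda'=0$.

Any two solutions at $0$ have $\Delta t=0$, by (21) and strict convexity. By (29), they have the same law of $\tilde\beta$.

Finally, glue the couplings along $\hat\beta(0),\hat\beta(\lambda),\tilde\beta(\lambda),\tilde\beta(0)$.

- The first distance is at most $\epsilon$ with probability at least $1-\epsilon-o(1)$.
- The second is $o_P(1)$.
- The third is at most $\epsilon$ in $L^2$.

Letting $\epsilon$ tend to zero slowly proves case 2. ∎

## C. Proof of Theorem 3

Let $d=2^k-1$ with $k\to\infty$. Put $J=d+2$, $n=1+Jd=4^k$ and $p=J(d+1)$. Write $\beta=(b,\beta^{(1)},\dots,\beta^{(J)})$, with $b\in\mathbb R^J$ and $\beta^{(j)}\in\mathbb R^d$. Define an $n\times p$ matrix $Y$ by
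$$Y\beta=\big(g^\top b,\ \ b_1a_1+Z_1\beta^{(1)},\ \dots,\ b_Ja_J+Z_J\beta^{(J)}\big).$$
All entries of $g\in\mathbb R^J$, $a_j\in\mathbb R^d$ and $Z_j\in\mathbb R^{d\times d}$ are independent centered Gaussians. Those of $g$ and $a_j$ have variance $1/(d+1)$, and those of $Z_j$ have variance $1/d$.

Let $U$ be an orthogonal Hadamard matrix, with entries $\pm n^{-1/2}$ and first column $\mathbf 1/\sqrt n$. Set $X=UY$.

The columns of $Y$ are independent, and each has total variance one. So $C_{ii}=I_p$ and every $C_{ij}$ is diagonal. Hence $\Sigma^\dagger=\Sigma$ and $L=n/d\sim\sqrt n$. Each row of $Y$ has total variance at most $2$, so $B^2\le2$.

The objective is $\frac12\|(1,0,\dots,0)^\top-Y\beta\|^2+\frac12\|\beta\|^2$, so $\|\hat\beta\|\le1$. Put
$$v_j=-(I+Z_j^\top Z_j)^{-1}Z_j^\top a_j,\qquad q_j=a_j^\top(I+Z_jZ_j^\top)^{-1}a_j.$$
Minimizing first over the blocks $\beta^{(j)}$ and then over $b$ gives
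$$\hat\beta^{(j)}=\hat b_jv_j,\qquad\hat b_j=\frac{g_j/(1+q_j)}{1+\sum_lg_l^2/(1+q_l)}.$$
The pairs $(v_j,q_j)$ are i.i.d. and independent of $g$. By the Marchenko–Pastur law and concentration of Gaussian quadratic forms, $q_j\to q$ and $\|v_j\|\to v>0$ in $L^2$, for constants $q$ and $v$. With $v_0=v/(2+q)$, it follows that
$$\sum_j\big(\|\hat\beta^{(j)}\|-v_0|g_j|\big)^2\to0\quad\text{in probability and in }L^1.\tag{31}$$

The law of $(\hat\beta^{(1)},\dots,\hat\beta^{(J)})$ is invariant under permutations of the blocks and under orthogonal maps of each block. So it is centered, its covariance is a multiple of the identity, and its total variance tends to $v_0^2$.

Let $\beta_0$ be the Gaussian vector with the mean and covariance of $\hat\beta$. Its block norms satisfy $\sum_j(\|\beta_0^{(j)}\|-v_0/\sqrt J)^2\to0$ in $L^1$. Taking block norms is a $1$-Lipschitz map. So (31) bounds the quadratic Wasserstein distance $\mathcal W_2$ from below:
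$$\liminf\mathcal W_2(\hat\beta,\beta_0)^2\ge v_0^2\,\mathbb E(|Z|-1)^2>0,\qquad Z\sim\mathcal N(0,1).$$

Let $\beta'$ be any Gaussian vector. Replace a coupling of $(\hat\beta,\beta')$ by the Gaussian law with the same first two moments. This gives Gelbrich's inequality [20], $\mathcal W_2(\beta_0,\beta')\le\mathcal W_2(\hat\beta,\beta')$. By the triangle inequality,
$$\mathcal W_2(\hat\beta,\beta')\ge\tfrac12\mathcal W_2(\hat\beta,\beta_0).$$

If $\|\hat\beta-\beta'\|=o_P(1)$, then the Gaussian vectors $\beta'$ are bounded in probability, and hence in $L^4$. This would give $\mathcal W_2(\hat\beta,\beta')\to0$, a contradiction. ∎
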